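# Augmented Lagrangians and a converse of Helly's theorem in subanalytic semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex semi-infinite programs in $n$ variables with a variable right-hand side, and ask when finitely many constraints determine the optimal value. The data are subanalytic, inf-compact and continuously differentiable in the decision variable. We impose three nondegeneracy conditions: the constraint gradients over every open set of indices span the space, stationary points of the objective are its global minimizers, and every point is the unique solution for some right-hand side. We prove that if some fixed number of constraints leaves no gap for all right-hand sides, then $n$ constraints leave no gap in every feasible problem. This happens exactly when the data are jointly arcwise quasiconvex. Otherwise, under a constraint qualification, some strictly feasible problem has no exact finite discretization and no augmented Lagrange multiplier, whatever the augmenting function. For analytic data on an index manifold satisfying a rank condition, a second order test decides between the two cases, and in the second case the failure occurs on a $C^2$-open set of right-hand sides. We also obtain a converse of de la Vallée Poussin's theorem for Chebyshev approximation by properly embedded analytic families.

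**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Finite discretization · Helly's theorem · Arcwise quasiconvexity · Chebyshev approximation

**Mathematics Subject Classification** 90C34 · 90C26 · 52A35 · 41A50

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a nonempty compact set, and let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\Omega\to\mathbb R$. Every right-hand side $y\in C(\Omega)$ defines a semi-infinite programming (SIP) problem $(P_y)$:

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x)\ \text{ subject to }\ g(x,\omega)+y(\omega)\le 0,\quad \omega\in\Omega. \tag{1.1}$$

For convex and quasiconvex data, Helly's theorem shows under mild conditions that $n$ of the constraints determine the optimal value [4,16,21]. This is the basis of duality with finitely supported multipliers.

Rückmann and Shapiro [20] extended this duality to nonconvex problems by means of augmented Lagrangians. They showed that an augmented Lagrange multiplier can exist only if some finite discretization has the same optimal value as the SIP problem, and they gave examples where none does. Further existence criteria for an individual problem appear in [6,8,15], and methods that search for the best discretization are developed in [22]. When $\Omega$ is finite, nonconvexity is no obstacle: a constraint qualification and a growth condition give multipliers of the sharp Lagrangian for every strictly feasible right-hand side. We ask for which pairs $(f,g)$ this remains true when $\Omega$ is infinite.

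Under assumptions (H1)–(H5) of Sect. 2 (subanalyticity, inf-compactness and three nondegeneracy conditions), the answer is a form of convexity. Any two points must be joined by a path on which $f$ and every $g(\cdot,\omega)$ stay at or below the larger of their two end values. We call this property (Q) and prove the following.

- If (Q) holds, then $n$ constraints leave no gap in any feasible problem. If it fails, no fixed number of constraints suffices for all right-hand sides (Theorem 1).
- Under a constraint qualification, (Q) holds if and only if every strictly feasible problem has some exact finite discretization. Moreover, a nonglobal strict local minimizer in one strictly feasible problem implies that another has no augmented Lagrange multiplier (Theorem 2).
- For analytic data on an index manifold satisfying in addition a rank condition, (Q) is equivalent to a pointwise second order condition. When it fails, multipliers are absent on an open set in $C^2(\Omega)$ (Theorem 3).

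Property (Q) is a joint version of the arcwise quasiconvexity of Avriel and Zang [2]. Topological Helly theorems [14,18] derive bounds from assumptions on the topology of intersections. They do not give these equivalences. For general set families, connected intersections do not bound the Helly number when $n\ge3$, and finite Helly numbers above $n+1$ occur [14, Examples 2 and 3].

The closest converse results we know are of two kinds. Dvoretzky [13] characterizes convex sets by the Helly property of their affine images. In nonlinear approximation, one characterizes the families for which the alternation theorem or the Kolmogorov criterion is valid [5,19]. These results assume the classical conclusion in its exact form. In Theorem 2 we assume only that each problem has some finite certificate, of any size and not necessarily consisting of active constraints.

Section 2 gives the framework and derives the two main theorems from one construction, which is carried out in Sect. 3. Section 4 treats second order conditions, minimax problems and Chebyshev approximation. Section 5 contains examples, three of which show that none of the nondegeneracy conditions can be omitted from Theorem 1.

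All results concern the whole family $(P_y)$. A particular problem may have a multiplier although (Q) fails. Theorems 1 and 2 use neither second derivatives nor the regularity conditions of the reduction approach.

## 2 Finite discretizations and augmented Lagrange multipliers

For a finite set $\sigma\subset\Omega$, let $(P_y^\sigma)$ be problem (1.1) with $\Omega$ replaced by $\sigma$. Infeasible problems have optimal value $+\infty$. We call $(P_y)$ *reducible to* $\sigma$ if $\operatorname{val}(P_y^\sigma)=\operatorname{val}(P_y)$, and *finitely reducible* if such a $\sigma$ exists. This is condition (A1) of [20].

Let $\alpha$ be an augmenting function, that is, a nonnegative convex function vanishing only at $0$. Suppose that $\operatorname{val}(P_y)$ is finite. Following [20], a function $\lambda:\Omega\to\mathbb R$ with finite support $\sigma$ is an *augmented Lagrange multiplier* of $(P_y)$ if for some $\tau\ge0$

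$$\operatorname{val}(P_{y+y'})+\tau\alpha(y'|_\sigma)\ge \operatorname{val}(P_y)+\sum_{\omega\in\sigma}\lambda(\omega)y'(\omega),\quad\forall y'\in C(\Omega). \tag{2.1}$$

The multiplier is called *sharp* when $\alpha$ is a norm. As shown in [20], (2.1) implies that $(P_y)$ is reducible to $\sigma$. To see this, take $y':=-[g(x,\cdot)+y]_+$ for any feasible point $x$ of $(P_y^\sigma)$.

We treat the objective as one more constraint. Fix a point $*\in\mathbb R^d\setminus\Omega$ and put $\Omega^*:=\Omega\cup\{*\}$ and $g(x,*):=f(x)$. For $w\in C(\Omega^*)$ let

$$u_w(x):=\max_{\omega\in\Omega^*}\{g(x,\omega)+w(\omega)\}.$$

The symbol $\nabla$ always refers to the variable $x$.

**Definition 1** The data are *jointly arcwise quasiconvex*, or have *property* (Q), if any $a,b\in\mathbb R^n$ are joined by a continuous path $\gamma:[0,1]\to\mathbb R^n$ such that

$$g(\gamma(s),\omega)\le\max\{g(a,\omega),g(b,\omega)\},\quad \forall s\in[0,1],\ \omega\in\Omega^*.$$

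Equivalently, all the sets $\{x:u_w(x)\le0\}$ are path connected. We use the following assumptions.

**(H1)** The functions $g$ and $\nabla g$ are continuous on $\mathbb R^n\times\Omega^*$. The set $\Omega$ is subanalytic, and so is the graph of $g$ over $B\times\Omega^*$ for every closed ball $B$.

**(H2)** $\max_{\omega\in\Omega^*}g(x,\omega)\to+\infty$ as $\|x\|\to\infty$.

**(H3)** For every $x$ and every nonempty relatively open $U\subset\Omega$, the vectors $\nabla g(x,\omega)$, $\omega\in U$, span $\mathbb R^n$.

**(H4)** Every stationary point of $f$, if there is one, minimizes $f$ over $\mathbb R^n$.

**(H5)** For any $x\ne z$ there is $\omega\in\Omega^*$ with $g(x,\omega)>g(z,\omega)$.

Assumption (H1) covers polynomial and analytic data on a semialgebraic index set. By (H2), each $u_w$ is coercive and each feasible $(P_y)$ has an optimal solution. If $g$ is analytic and $\Omega$ is a box, it suffices to check (H3) for $U=\Omega$. Assumption (H5) says that each $z$ is the unique solution of $(P_y)$ for $y=-g(z,\cdot)$.

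We will use the following consequence of first order expansion. If $\sigma$ is finite and the vectors $\nabla g(z,\omega)$, $\omega\in\sigma$, positively span $\mathbb R^n$, then

$$z\text{ is an isolated point of }\{x: g(x,\omega)\le g(z,\omega),\ \omega\in\sigma\}. \tag{2.2}$$

**Lemma 1** *Suppose that* (H1)–(H4) *hold and $u_w>0$ on $\mathbb R^n$. Then either $f+w(*)>0$ on $\mathbb R^n$, or there are $z\in\mathbb R^n$ and $\sigma\subset\Omega^*$, $|\sigma|\le n+1$, such that $g(z,\omega)+w(\omega)>0$ for $\omega\in\sigma$ and the vectors $\nabla g(z,\omega)$, $\omega\in\sigma$, positively span $\mathbb R^n$.*

*Proof* We use the classical approximation of a maximum by $L^q$ norms. Take a closed ball $B$ containing all minimizers of $u_w$ in its interior, and a probability measure $\mu$ with support $\Omega^*$. As $q\to\infty$, the $L^q(\mu)$ norm of $[g(x,\cdot)+w]_+$ increases to $u_w(x)$. By Dini's theorem the convergence is uniform on $B$. Hence, for some $q\ge2$, this norm has a positive minimum over $B$ at an interior point $z$. Therefore

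$$\int_U\big(g(z,\omega)+w(\omega)\big)^{q-1}\nabla g(z,\omega)\,d\mu(\omega)=0, \tag{2.3}$$

where $U:=\{\omega\in\Omega^*:g(z,\omega)+w(\omega)>0\}$ is nonempty and open.

If $*\in U$ and $\nabla f(z)=0$, then (H4) gives the first alternative. Otherwise (2.3) shows that $U\cap\Omega\neq\emptyset$. If $\nabla g(z,\omega)^Th\le0$ on $U$, then equality holds on $U$ by (2.3), and $h=0$ by (H3). Thus $0$ is an interior point of the convex hull of finitely many vectors $\nabla g(z,\omega_i)$ with $\omega_i\in U$.

By (H3), the indices in $\Omega$ whose gradients lie in a given proper subspace form a closed nowhere dense set. List $*$ first if it occurs, and move the other $\omega_i$ slightly, one at a time. In this way we can make any $n$ of the gradients linearly independent while keeping $0$ in their convex hull. By Carathéodory's theorem, $0$ is a convex combination of $n+1$ of them. By independence all the weights are positive, so these vectors positively span $\mathbb R^n$. □

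The next proposition is the main step of the paper. It is proved in Sect. 3.

**Proposition 1** *Suppose that* (H1)–(H4) *hold and* (Q) *fails. Then there are a point $z$, an open neighborhood $N$ of $z$, and a polynomial $\beta\ge0$ on $\mathbb R^d$ with finitely many zeros, such that $w:=-g(z,\cdot)-\beta$ has the following properties.*

(i) *$u_w\ge0$ on $N$.*

(ii) *For every finite $\sigma\subset\Omega^*$ there are points $x$ arbitrarily close to $z$ with $g(x,\omega)+w(\omega)<0$ for all $\omega\in\sigma$.*

*If* (H5) *also holds, one can take $N=\mathbb R^n$.*

**Theorem 1** *Under* (H1)–(H5) *the following are equivalent.*

(a) *There is an integer $m$ such that, for every $y\in C(\Omega)$,*

$$\operatorname{val}(P_y)=\sup_{|\sigma|\le m}\operatorname{val}(P_y^\sigma). \tag{2.4}$$

(b) *Equality* (2.4) *holds with $m=n+1$ for every $y$, and with $m=n$ whenever $(P_y)$ is feasible.*

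(c) *The data have property* (Q).

*Proof* Assume (c). We first establish the Helly property:

$$\text{if }u_w>0\text{ on }\mathbb R^n,\text{ then }g(x,\omega)+w(\omega)\le0,\ \omega\in\sigma,\text{ is inconsistent for some }\sigma\subset\Omega^*,\ |\sigma|\le n+1. \tag{2.5}$$

In the first case of Lemma 1 take $\sigma=\{*\}$. In the second case, a solution $x$ of the subsystem would satisfy

$$g(x,\omega)<g(z,\omega),\quad\omega\in\sigma. \tag{2.6}$$

The path from $z$ to $x$ given by (Q) would then contradict (2.2).

Next, (2.5) implies (b). For a real number $c<\operatorname{val}(P_y)$, extend $y$ to $w$ by $w(*):=-c$. Then $u_w>0$, and (2.5) gives $\sigma$ with $\operatorname{val}(P_y^{\sigma\cap\Omega})\ge c$. If $(P_y)$ is feasible, then $*\in\sigma$, so $|\sigma\cap\Omega|\le n$.

Clearly (b) implies (a). Finally, suppose that (Q) fails. Take $w$ from Proposition 1 with $N=\mathbb R^n$, and fix $m\ge1$. The function

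$$(\omega_1,\dots,\omega_m)\mapsto\inf_x\ \max_{\omega\in\{*,\omega_1,\dots,\omega_m\}}\{g(x,\omega)+w(\omega)\}$$

is upper semicontinuous and negative on the compact set $\Omega^m$. It is therefore smaller than $-\varepsilon$ for some $\varepsilon>0$. Put $y:=w|_\Omega+\varepsilon$. Every discretization of $(P_y)$ with at most $m$ points has value below $-w(*)-\varepsilon$. On the other hand, $u_w\ge0$ gives $\operatorname{val}(P_y)\ge-w(*)$. Thus (a) fails. □

Even for convex problems, the supremum in (2.4) need not be attained without a constraint qualification. Let $\mathcal Y_S$ be the set of $y\in C(\Omega)$ for which $(P_y)$ has a *Slater point*, a point at which all constraints hold strictly. Consider the following conditions.

**(CQ)** If $\sigma\subset\Omega$ is finite and $g(x',\omega)<g(x,\omega)$ for $\omega\in\sigma$, then there is $h$ with $\nabla g(x,\omega)^Th<0$ for $\omega\in\sigma$.

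**(G)** For some nonempty finite $\sigma_1\subset\Omega$ and $\tau_1\ge0$, the function $f+\tau_1\max_{\omega\in\sigma_1}[g(\cdot,\omega)]_+$ is coercive.

Condition (CQ) holds for convex constraints and for all minimax problems in epigraph form. By separation and Carathéodory's theorem, it gives the extended Mangasarian–Fromovitz condition at every feasible point of $(P_y)$ or $(P_y^\sigma)$, for $y\in\mathcal Y_S$. Each such point is therefore a limit of Slater points of the same problem.

**Theorem 2** *Under* (H1)–(H5) *and* (CQ), *property* (Q) *is equivalent to each of the following.*

(d) *Every $(P_y)$, $y\in\mathcal Y_S$, is finitely reducible.*

(e) *Every $(P_y)$, $y\in\mathcal Y_S$, is reducible to a set of at most $n$ points.*

(f) *For every $y\in\mathcal Y_S$, each strict local minimizer of $(P_y)$ is a global minimizer.*

*If* (Q) *fails, then for some point $z$ and polynomial $\beta$, the function $y=-g(z,\cdot)-\beta$ lies in $\mathcal Y_S$ and $(P_y)$ has no augmented Lagrange multiplier for any augmenting function. If* (Q) *and* (G) *hold, then every $(P_y)$, $y\in\mathcal Y_S$, has a sharp augmented Lagrange multiplier.*

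*Proof* Assume (Q) and let $y\in\mathcal Y_S$. By Theorem 1 there are $n$-tuples $\sigma_k$ with $\operatorname{val}(P_y^{\sigma_k})\to\operatorname{val}(P_y)$. We may assume that they converge to a tuple $\sigma$. A Slater point $x$ of $(P_y^\sigma)$ is feasible for $(P_y^{\sigma_k})$ when $k$ is large, so $f(x)\ge\operatorname{val}(P_y)$. By (CQ) this inequality extends to all feasible points of $(P_y^\sigma)$. This proves (e), and hence (d).

Suppose that (Q) fails. Take $z,\beta,w$ from Proposition 1 with $N=\mathbb R^n$, and put $y:=w|_\Omega$. The constraints active at $z$ correspond to the finitely many zeros of $\beta$ in $\Omega$. By (ii) and (CQ) they have a common descent direction, so $y\in\mathcal Y_S$. By (i), $f\ge-w(*)$ at all Slater points, and hence at all feasible points. Since $z$ is feasible,

$$\operatorname{val}(P_y)=f(z)=-w(*)\quad\text{and}\quad\beta(*)=0. \tag{2.7}$$

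By (ii), every finite discretization has a smaller value. Thus (d) fails, and $(P_y)$ has no augmented Lagrange multiplier.

Property (Q) implies (f), since a path from a local minimizer to a better feasible point stays feasible and never exceeds its initial objective value. Conversely, assume (f). Let $z,\sigma$ be as in the second case of Lemma 1, and suppose that some $x$ satisfies (2.6). By (CQ), $*\in\sigma$. For small $\varepsilon>0$ put

$$y:=-\max\{g(z,\cdot),\,g(x,\cdot)+\varepsilon\}\quad\text{on }\Omega.$$

Then $x$ is a Slater point, $z$ is feasible, and the constraints in $\sigma\cap\Omega$ are active at $z$. By (2.2), $z$ is a strict local minimizer, although $f(x)<f(z)$. This contradiction proves (2.5). Hence (b) holds, and so does (Q).

Finally, assume (Q) and (G), and let $y\in\mathcal Y_S$. Choose a finite $\sigma\supset\sigma_1$ to which $(P_y)$ is reducible, and put $\nu(x):=\max_{\omega\in\sigma}[g(x,\omega)+y(\omega)]_+$. We claim that $f+\tau\nu\ge\operatorname{val}(P_y)$ for some $\tau$.

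Otherwise there are $x_k$ with $f(x_k)+k\nu(x_k)<\operatorname{val}(P_y)$. By (G) they are bounded, and a subsequence converges to a feasible point of $(P_y^\sigma)$. Let $h$ be a Mangasarian–Fromovitz direction there. For a suitable constant $C$ and large $k$, the point $x_k+C\nu(x_k)h$ is feasible for $(P_y^\sigma)$. Hence $f(x_k)\ge\operatorname{val}(P_y)-C'\nu(x_k)$ with $C'$ independent of $k$, a contradiction.

The claim gives $\operatorname{val}(P_{y+y'})\ge\operatorname{val}(P_y)-\tau\|y'|_\sigma\|_\infty$. After increasing $\tau$, this is (2.1) for any given norm $\alpha$ and any given $\lambda$ with support $\sigma$. □

*Remark 1* Without (H5), the second paragraph of the proof still applies on $N$. Thus, under (H1)–(H4) and (CQ), failure of (Q) produces a local minimizer of some $(P_y)$, $y\in\mathcal Y_S$, which is not a local minimizer of any finite discretization. This is the behavior exhibited in [20, Example 3].

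## 3 Construction of an irreducible problem

In this section we prove Proposition 1, so (H1)–(H4) hold and (Q) fails. Failure of (Q) means that finitely many constraints form a barrier between two points. We choose a barrier whose mountain pass involves as many constraints as possible, and then move one of them. The maximal choice forces all the resulting passes onto one path. The moving barrier then covers a neighborhood of a point of that path, which no finite subfamily can do.

We call globally subanalytic sets and maps *definable*. This class contains the compact subanalytic sets and is closed under Boolean operations, products and projections. We use the following standard facts [9,10].

**(D1)** Definable sets and maps admit finite $C^1$ cell decompositions and stratifications. In particular, on a definable manifold $M$, a definable map is $C^1$ on an open dense set, and a definable subset with empty interior is nowhere dense. A definable subset of $M\times\mathbb R$ with empty interior is, over each open cell of a suitable decomposition of $M$, a finite union of disjoint $C^1$ graphs.

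**(D2)** A definable family of nonempty sets has a definable selection.

**(D3)** Two distinct points in one connected component of a definable set are joined in it by an injective definable path.

**(D4)** (Hardt's theorem.) The parameter set of a definable family has a finite definable partition such that, over each part, the family is homeomorphic to a product by a homeomorphism preserving the parameter. The homeomorphism can be made compatible with finitely many definable subfamilies.

**(D5)** (Łojasiewicz's inequality.) A continuous definable function on $[-t_0,t_0]$ which is positive for $t\neq0$ is at least $c\,t^{2k}$ for some $c>0$ and integer $k\ge1$.

By (D1), $\Omega$ has an open dense subset $\Omega^\circ$ which is a finite disjoint union of definable $C^1$ manifolds, each open in $\Omega$.

### 3.1 Mountain pass values

Fix points $a,b$ for which the path of Definition 1 does not exist. Put $w_0:=-\max\{g(a,\cdot),g(b,\cdot)\}$. By (H2) there is a closed ball $B$, containing the segment $[a,b]$ in its interior, such that $\min_{\partial B}u_{w_0}>\max_{[a,b]}u_{w_0}$. For $u\in C(B)$ consider the mountain pass value (cf. [1])

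$$V(u):=\inf_\gamma\max_s u(\gamma(s)),$$

where $\gamma$ runs over the paths from $a$ to $b$ in $B$. The functional $V$ is 1-Lipschitz for the sup norm.

A decreasing sequence of compact connected sets has a connected intersection. Together with (D3), this shows that the infimum is attained when $u$ is definable. In particular $V(u_{w_0})>0$, and so $u=u_{w_0}$ satisfies

$$\max\{u(a),u(b)\}<V(u)<\min_{\partial B}u. \tag{3.1}$$

For $\theta=(y_0,(\omega_1,y_1),\dots,(\omega_m,y_m))\in\mathbb R\times(\Omega^\circ\times\mathbb R)^m$, put $\omega_0:=*$ and

$$u_\theta(x):=\max_{0\le i\le m}\{g(x,\omega_i)+y_i\},\qquad V(\theta):=V(u_\theta).$$

The function $V(\theta)$ is continuous. It is definable by (D4), applied to the sublevel sets of $u_\theta$ in $B$ with the marked points $a,b$. Let $\Theta_m$ be the open set of $\theta$ for which $u_\theta$ satisfies (3.1). It is nonempty for large $m$, because functions $u_\theta$ approximate $u_{w_0}$ uniformly on $B$.

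A point $x\in B$ is *stationary* for $\theta$, with *multiplier* $\lambda$, if

$$\lambda\ge0,\qquad\sum_{i=0}^m\lambda_i=1,\qquad\sum_{i=0}^m\lambda_i\nabla g(x,\omega_i)=0,$$

and $\lambda_i=0$ whenever $g(x,\omega_i)+y_i<u_\theta(x)$. We then call $u_\theta(x)$ a *stationary value*. A stationary point is *critical* if $u_\theta(x)=V(\theta)$.

**Lemma 2** *Let $U$ be a manifold, possibly a single point. Let $\Phi$ be the maximum of finitely many functions $\varphi_i$ such that $\varphi_i$ and $\nabla\varphi_i$ are continuous on $\mathbb R^n\times U$, and put*

$$W:=\{q\in\operatorname{int}B\times U:\Phi(q)<0\}.$$

*Call $q\in\operatorname{int}B\times U$ regular if $\Phi(q)\le0$ and some $h$ satisfies $\nabla\varphi_i(q)^Th<0$ for all $i$ with $\varphi_i(q)=0$. Then a regular point $q$ is a limit of points of $W$ with the same $U$-coordinate, and all points of $W$ near $q$ lie in one component $\ell(q)$ of $W$. The map $\ell$ is locally constant on the set of regular points.*

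*Proof* Near $q$, the functions vanishing at $q$ strictly decrease when $x$ moves in the direction $h$, and the others are negative. Write $q=(x,\omega)$. Fix a small $s>0$ and a connected open neighborhood $O\subset W$ of $(x+sh,\omega)$. If $(x',\omega')$ is close to $q$ and $\Phi(x',\omega')\le0$, then the points $(x'+th,\omega')$, $0<t\le s$, lie in $W$, and the last of them lies in $O$. All assertions follow. □

Apply the lemma to $\Phi=u_\theta-V(\theta)$, with $\theta\in\Theta_m$. By Gordan's theorem, the nonregular points of $\{\Phi\le0\}\cap B$ are exactly the critical points. By the definition of $V$, the points $a,b$ lie in different components of $W$. Hence

$$\text{every path from }a\text{ to }b\text{ in }\{x\in B:u_\theta(x)\le V(\theta)\}\text{ contains a critical point.} \tag{3.2}$$

In particular, critical points exist.

Call $\bar\theta\in\Theta_m$ *generic* if it has a neighborhood $\mathcal N\subset\Theta_m$ on which $V$ is $C^1$, and there is $\varepsilon>0$, such that for all $\theta\in\mathcal N$:

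**(g1)** every multiplier of every critical point equals $(\partial V(\theta)/\partial y_i)_{i=0}^m$;

**(g2)** $V(\theta)$ is the only stationary value in $(V(\bar\theta)-\varepsilon,V(\bar\theta)+\varepsilon)$.

The next lemma is an envelope argument of a kind familiar in tame optimization (cf. [11]).

**Lemma 3** *The generic parameters form an open dense subset of $\Theta_m$.*

*Proof* Openness is clear. Each $\theta$ has only finitely many stationary values. Otherwise, by (D1) and (D2), there would be a $C^1$ curve of stationary points $x(c)$ with value $c$, whose multipliers have constant support. Differentiating $g(x(c),\omega_i)+y_i=c$ on that support and summing with the weights $\lambda_i$ would give $0=1$.

By (D1), over an open dense set the stationary values locally form finitely many disjoint continuous graphs. The continuous function $V$ locally coincides with one of them. This gives (g2).

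On the open dense set where $V$ is $C^1$, consider the definable set where (g1) fails. If it had an interior point, then on some open set we could select critical points $x(\theta)$ and multipliers $\lambda(\theta)$ violating (g1), of class $C^1$ and with constant support. Differentiate

$$g(x(\theta),\omega_i)+y_i=V(\theta)$$

with respect to $y_j$ for $i$ in the support, and sum with the weights $\lambda_i$. The result is $\lambda_j=\partial V/\partial y_j$ for every $j$, a contradiction. Hence this set is nowhere dense. □

For generic $\theta$, let $I(\theta)$ be the support of the multiplier in (g1). By uniqueness of the multiplier and Carathéodory's theorem, $|I(\theta)|\le n+1$. Moreover,

$$I(\theta)\ne\{0\}. \tag{3.3}$$

Indeed, otherwise a critical point $x$ would satisfy $\nabla f(x)=0$ and $f(x)+y_0=V(\theta)>f(a)+y_0$, contrary to (H4).

### 3.2 A path through all the passes

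Choose a generic $\bar\theta$ for which $p:=|I(\bar\theta)|$ is maximal over all $m$ and all generic parameters. Write $I:=I(\bar\theta)$. By (3.3) we may assume that $1\in I$. Adding a constant to all $y_i$, we may also assume that $V(\bar\theta)=0$.

Since $\partial V/\partial y_1>0$, the implicit function theorem gives a definable $C^1$ function $\eta$ on a definable open neighborhood $U$ of $\omega_1$ in $\Omega^\circ$, such that $\eta(\omega_1)=y_1$ and

$$V(\theta(\omega))=0,\quad\omega\in U.$$

Here $\theta(\omega)$ is $\bar\theta$ with the pair $(\omega_1,y_1)$ replaced by $(\omega,\eta(\omega))$. For small $U$, each $\theta(\omega)$ is generic. Its support $I(\theta(\omega))$ contains $I$ by continuity, and equals $I$ by maximality.

**Lemma 4** *If $U$ is small enough, there is an injective definable path $\gamma$ from $a$ to $b$ in $\operatorname{int}B$ such that $u_{\theta(\omega)}(\gamma(s))\le0$ for all $s\in[0,1]$ and all $\omega\in U$.*

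*Proof* Call $\theta'$ an *$r$-splitting* if it arises from $\bar\theta$ by replacing $(\omega_1,y_1)$ with $k\ge1$ pairs at distance less than $r$ from it, and moving every other entry by less than $r$. We call these $k$ pairs the *copies*. Let $\theta^j$ be obtained from $\theta'$ by deleting all copies except the $j$th.

Take $\mathcal N$ and $\varepsilon$ as in (g1) and (g2) for $\bar\theta$. As $r\to0$, we have $u_{\theta'}\to u_{\bar\theta}$ uniformly on $B$ and uniformly in $k$. Thus for small $r$,

$$\theta'\in\Theta_{m+k-1},\qquad|V(\theta')|<\varepsilon,\qquad\theta^j\in\mathcal N\quad(j=1,\dots,k).$$

We claim that for small $r$, independent of $k$, every multiplier at a critical point of $\theta'$ is positive on $I\setminus\{1\}$ and on at least one copy. If not, take counterexamples with $r\to0$, add up the weights of the copies, and pass to a convergent subsequence. The limit is a critical point of $\bar\theta$ with a multiplier vanishing at some index of $I$. This contradicts (g1).

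Fix such an $r$, and let $\theta'$ be a generic $r$-splitting. Its multiplier has at most $p$ positive entries, by maximality. The claim then shows that exactly one copy, say the $j$th, has positive weight. A critical point of $\theta'$ is therefore stationary for $\theta^j$, with value $V(\theta')$. By (g2), $V(\theta')=V(\theta^j)$. By Lemma 3 and continuity,

$$V(\theta')\le\max_jV(\theta^j)\quad\text{for every }r\text{-splitting }\theta'. \tag{3.4}$$

Shrink $U$ so that all pairs $(\omega,\eta(\omega))$ are at distance less than $r$ from $(\omega_1,y_1)$. For $J\subset U$ put

$$F_J:=\{x\in B:u_{\theta(\omega)}(x)\le0,\ \omega\in J\}.$$

By (3.4), $a$ and $b$ lie in one component of $F_J$ for every nonempty finite $J$. Take an increasing sequence of finite sets $J$ with union dense in $U$. The corresponding components decrease to a connected subset of $F_U$ containing $a$ and $b$. The set $F_U$ is definable, and lies in $\operatorname{int}B$ by (3.1). Now apply (D3). □

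### 3.3 Proof of Proposition 1

We will shrink $U$ to smaller nonempty open sets, which need not contain $\omega_1$.

*Step 1: the critical points move along $\gamma$.* Put

$$\psi(s,\omega):=g(\gamma(s),\omega)+\eta(\omega)\le0.$$

Let $Z\subset(0,1)\times U$ be the zero set of $\psi$. Let $Z_c$ be the set of $(s,\omega)$ such that $\gamma(s)$ is critical for $\theta(\omega)$. Since $1\in I$, we have $Z_c\subset Z$. By (3.2), $Z_c$ projects onto $U$.

The derivative $\gamma'(s)$ exists and is nonzero for all but finitely many $s$. If $Z$ had an interior point, then for one such $s$ we would have $\nabla g(\gamma(s),\omega)^T\gamma'(s)=0$ on an open set of $\omega$. This is excluded by (H3). By (D1), after shrinking $U$, the set $Z$ is the union of the graphs of $C^1$ functions

$$s_1<\dots<s_l,$$

and each graph is either contained in $Z_c$ or disjoint from it.

Suppose that a function $s_j$ with graph in $Z_c$ is constant on a nonempty open set $U'$, and let $x:=\gamma(s_j)$. For all $\omega\in U'$, the vector $\nabla g(x,\omega)$ lies in the span of $\nabla g(x,\omega_i)$, $i\in I\setminus\{1\}$. By (H3), this span is $\mathbb R^n$. The multiplier is positive on $I$, so the gradients of $\theta(\omega)$ indexed by $I$ positively span $\mathbb R^n$. By (2.2), $x$ is isolated in $\{u_{\theta(\omega)}\le0\}$. This is impossible, since that set contains $\gamma$.

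Consequently $U$ has positive dimension. After shrinking it, we have $ds_j\ne0$ on $U$ whenever the graph of $s_j$ lies in $Z_c$.

*Step 2: the moving barrier covers a neighborhood.* Apply Lemma 2 to $\Phi(x,\omega):=u_{\theta(\omega)}(x)$. By (D4) we may assume that $U$ is connected and that $W$ is a product over $U$. Distinct components of a fiber of $W$ then lie in distinct components of $W$. Since $V(\theta(\omega))=0$, it follows that $\ell(a,\omega)\neq\ell(b,\omega)$.

The point $(\gamma(s),\omega)$ is regular when $(s,\omega)\notin Z_c$. Hence $\ell(\gamma(s),\omega)$ is constant on each of the $l+1$ connected bands into which the graphs divide $[0,1]\times U$. It differs on the first and last bands. So it differs on the two bands adjacent to some graph $s_j$, and this graph must lie in $Z_c$.

Fix $\bar\omega\in U$, and put $\bar s:=s_j(\bar\omega)$ and $z:=\gamma(\bar s)$. Choose a definable $C^1$ curve $\omega(t)$, $|t|\le t_0$, in $U$ with $\omega(0)=\bar\omega$ and $(s_j\circ\omega)'(0)>0$. For small $t_0$, the point $(\bar s,\omega(t))$ lies in one of the two bands when $t>0$, and in the other when $t<0$. Thus

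$$\psi(\bar s,\omega(t))<0\quad\text{for }t\ne0, \tag{3.5}$$

and $\ell(z,\omega(t_0))\ne\ell(z,\omega(-t_0))$.

Let $x$ be close to $z$. If the path $t\mapsto(x,\omega(t))$ lay in $W$, then by Lemma 2 its endpoints would lie in different components of $W$, which is absurd. Hence there is an open neighborhood $N$ of $z$ such that

$$\max_{|t|\le t_0}u_{\theta(\omega(t))}(x)\ge0,\quad\forall x\in N. \tag{3.6}$$

*Step 3: choice of the right-hand side.* Let $\sigma_0\subset\Omega^*$ consist of the indices of those terms of $u_{\theta(\bar\omega)}$ that vanish at $z$. It contains $\bar\omega$. Put

$$\beta(\omega):=\delta\prod_{\omega'\in\sigma_0}\|\omega-\omega'\|^{2k},\qquad w:=-g(z,\cdot)-\beta.$$

By (3.5) and (D5), for a suitable $k$ and all small $\delta>0$ we have $\beta(\omega(t))\le-\psi(\bar s,\omega(t))$. This means that $w(\omega(t))\ge\eta(\omega(t))$. For $i\ne1$ we also have $w(\omega_i)\ge y_i$: equality holds if the $i$th term vanishes at $z$, and otherwise the inequality holds for small $\delta$. Thus $u_w\ge u_{\theta(\omega(t))}$ for all $t$, and (3.6) gives (i).

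For $s\ne\bar s$ near $\bar s$, the point $(\gamma(s),\bar\omega)$ is regular. By Lemma 2, $\gamma(s)$ lies in the closure of $\{u_{\theta(\bar\omega)}<0\}$, and hence so does $z$. On that set we have

$$g(x,\omega)<g(z,\omega)=-w(\omega),\quad\omega\in\sigma_0.$$

For $\omega\notin\sigma_0$, the inequality $g(x,\omega)+w(\omega)<0$ holds at $z$ and hence near $z$. This proves (ii).

Finally, under (H5) the continuous coercive function $\max_{\omega\in\Omega^*}\{g(x,\omega)-g(z,\omega)\}$ has a positive lower bound outside $N$. Decrease $\delta$ until $\max_{\Omega^*}\beta$ is below this bound. Then $u_w>0$ outside $N$, so (i) holds on $\mathbb R^n$. □

## 4 Second order conditions and minimax problems

### 4.1 A second order test

In this subsection $\Omega$ is a compact analytic submanifold of $\mathbb R^d$ without boundary, and $f,g$ are analytic. A *KKT configuration* consists of a point $x$, indices $\omega_1,\dots,\omega_p\in\Omega$ with $p\ge1$, and numbers $\lambda_i>0$, such that the vectors $\nabla g(x,\omega_i)$ are linearly independent and

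$$\nabla f(x)+\sum_i\lambda_i\nabla g(x,\omega_i)=0.$$

We associate with it

$$H:=\nabla^2f(x)+\sum_i\lambda_i\nabla^2g(x,\omega_i),\qquad T:=\{h:\nabla g(x,\omega_i)^Th=0,\ i=1,\dots,p\}.$$

Let $M_ih$ be the differential at $\omega_i$ of the function $\omega\mapsto\nabla g(x,\omega)^Th$. We impose the following rank condition.

**(T)** At every KKT configuration, the only $h\in T$ with $M_1h=0,\dots,M_ph=0$ is $h=0$.

**Theorem 3** *In this analytic setting, suppose that* (H2)–(H5), (CQ) *and* (T) *hold. Then* (Q) *holds if and only if*

$$H\text{ is positive semidefinite on }T\text{ at every KKT configuration.} \tag{4.1}$$

*If* (4.1) *fails, there is a nonempty open subset of $C^2(\Omega)$, contained in $\mathcal Y_S$, on which $(P_y)$ is not finitely reducible and has no augmented Lagrange multiplier.*

*Proof* Suppose that (Q) fails. We use the notation of Sect. 3.1. By (3.2), each $\theta\in\Theta_m$ has a critical point which is not isolated in $\{u_\theta\le V(\theta)\}$. By (D1) and (D2), on some open set of generic parameters we can select such a point $x(\theta)$ so that it and its multiplier $\lambda(\theta)$ are $C^1$, with constant support $I$.

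Since $u_\theta(a)<V(\theta)$, condition (CQ) gives $0\in I$. The gradients indexed by $I\setminus\{0\}$ are linearly independent, because a dependence would produce a second multiplier. By (3.3), we obtain a KKT configuration with weights $\lambda_i/\lambda_0$. The matrix $H$ is not positive definite on $T$, since the second order sufficient condition would make $x(\theta)$ isolated.

We show that $H$ is nonsingular as a form on $T$. Differentiate in a direction with arbitrary tangent vectors $\dot\omega_i$, with $\dot y_i=-D_\omega g(x,\omega_i)\dot\omega_i$ for $i\ge1$, and with $\dot y_0=0$. The equations $g(x,\omega_i)+y_i=V$ give $\nabla g(x,\omega_i)^T\dot x=\dot V$ for $i\in I$. Summing with the weights $\lambda_i$, we get $\dot V=0$, so $\dot x\in T$. Differentiating the stationarity equation and multiplying by $h\in T$ yields

$$\lambda_0\,h^TH\dot x+\sum_{i\in I\setminus\{0\}}\lambda_i\langle M_ih,\dot\omega_i\rangle=0.$$

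If $h$ lies in the kernel of $H$ on $T$, then all $M_ih$ vanish, and $h=0$ by (T). Thus $H$ has a negative direction in $T$, and (4.1) fails.

Conversely, suppose that (4.1) fails at a configuration $(z,\omega_i,\lambda_i)$. Put

$$y_\delta:=-g(z,\cdot)-\delta\prod_i\|\cdot-\omega_i\|^2.$$

In local coordinates $\xi$ centered at $\omega_i$, the product is at most $C\|\xi\|^2$. Let $z+v$ be feasible for $(P_{y_\delta})$, with $\delta$ fixed and $v$ small. Taylor expansion of the constraint at $\xi=M_iv/(2C\delta)$ gives

$$g(z+v,\omega_i)-g(z,\omega_i)+\frac{\|M_iv\|^2}{4C\delta}\le O(\|v\|^3). \tag{4.2}$$

If $z$ is not a strict local minimizer, take feasible points $z+v_k\to z$ with $f(z+v_k)\le f(z)$ and $v_k/\|v_k\|\to h$. The KKT equation gives $h\in T$. Multiplying (4.2) by $\lambda_i$, summing, and adding the objective inequality, we obtain in the limit

$$h^THh+\frac1{2C\delta}\sum_i\lambda_i\|M_ih\|^2\le0.$$

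By (T), no unit vector in $T$ satisfies this when $\delta$ is small. So $z$ is then a strict local minimizer. Decreasing $\delta$ shrinks the feasible set. By the argument at the end of Sect. 3.3, we can fix $\delta$ so that $z$ is the unique optimal solution.

Let $y_k\to y_\delta$ in $C^2(\Omega)$. By linear independence, $z$ is a limit of Slater points of $(P_{y_\delta})$. Hence $y_k\in\mathcal Y_S$ for large $k$, and $\limsup_k\operatorname{val}(P_{y_k})\le f(z)$. By (H2), optimal solutions $x_k$ of $(P_{y_k})$ converge to $z$. For large $k$, the function $g(x_k,\cdot)+y_k$ is strictly concave on fixed small coordinate balls about the $\omega_i$, and negative elsewhere. Thus each ball contains at most one active index, and such indices tend to $\omega_i$.

Suppose that infinitely many $(P_{y_k})$ are finitely reducible. Then $x_k$ is a local minimizer of the finite problem formed by its active constraints. These have linearly independent gradients, so the first and second order necessary conditions hold [3]. The multipliers, extended by zeros, converge to $(\lambda_1,\dots,\lambda_p)$. Hence eventually every ball contains an active index. Passing to the limit in the second order condition shows that $H$ is positive semidefinite on $T$, a contradiction.

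Thus a neighborhood of $y_\delta$ has the stated properties, and (Q) fails by Theorem 2. □

*Remark 2* The matrix $H$ does not contain the sigma term, which enters only through (4.2). So Theorem 3 gives a global meaning to the second order condition without that term used in [20]. For $g(x,\omega)=\omega^Tx$ on the unit sphere, (Q) is ordinary quasiconvexity of $f$, and (4.1) is the criterion of Crouzeix [7]. The equivalence of (Q) and (4.1) is also analogous to Loeper's characterization of the Ma–Trudinger–Wang condition in optimal transport [17].

### 4.2 Minimax problems and Chebyshev approximation

Consider the problem of minimizing $\max_{\omega\in\Omega}\{G(x,\omega)+y(\omega)\}$ over $x\in\mathbb R^n$. We write it in the form (1.1) with variables $(x,v)\in\mathbb R^{n+1}$, objective $f=v$ and constraint function $g=G-v$.

**Corollary 1** *Let $\Omega$ be a box or a connected compact analytic submanifold, and let $G$ be analytic. Suppose that $\max_\omega G(\cdot,\omega)$ is coercive. Suppose also that, for all $x'\ne x$ and $h\ne0$, each of the functions $G(x',\cdot)-G(x,\cdot)$ and $\nabla G(x,\cdot)^Th$ takes a positive value. Then the following are equivalent.*

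(i) *Every $(P_y)$ is finitely reducible.*

(ii) *Every $(P_y)$ is reducible to at most $n+1$ points.*

(iii) *Every $(P_y)$ has a sharp augmented Lagrange multiplier.*

(iv) *The functions $G(\cdot,\omega)$, $\omega\in\Omega$, are jointly arcwise quasiconvex.*

*Proof* For $h\ne0$, the analytic function $\nabla G(x,\cdot)^Th$ takes both signs, so it is not constant on any open set. This gives (H3). The other assumptions of Theorem 2 follow directly, and $\mathcal Y_S=C(\Omega)$.

The set $\{(x,v):\max_\omega(G+y)\le v\le c\}$ is path connected exactly when its projection to $x$ is. Thus (iv) is equivalent to (Q), and hence to (i) and (ii). We know that (iii) implies (i). Conversely, reducibility to $\sigma$ gives $\operatorname{val}(P_{y+y'})\ge\operatorname{val}(P_y)-\|y'|_\sigma\|_\infty$, which yields (iii). □

By de la Vallée Poussin's theorem, the error of best uniform approximation from an $n$-dimensional linear space is determined on $n+1$ points (see [16]). The next result identifies the properly embedded analytic families that retain any finite version of this property. Its condition (iii) is a form of Dunham's betweenness property [12].

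**Corollary 2** *Let $D$ be a box and $F:\mathbb R^n\times D\to\mathbb R$ be analytic. Suppose that $x\mapsto F(x,\cdot)\in C(D)$ is injective, has an injective derivative everywhere, and satisfies $\|F(x,\cdot)\|_\infty\to\infty$ as $\|x\|\to\infty$. Then the following are equivalent.*

(i) *For every $\phi\in C(D)$ there is a finite $D'\subset D$ with*

$$\inf_x\max_{t\in D'}|F(x,t)-\phi(t)|=\min_x\|F(x,\cdot)-\phi\|_\infty.$$

(ii) *The same holds with $|D'|\le n+1$.*

(iii) *Any $a,b\in\mathbb R^n$ are joined by a path $\gamma$ such that $F(\gamma(s),t)$ lies between $F(a,t)$ and $F(b,t)$ for all $s$ and $t$.*

*Proof* Corollary 1 applies to $G(x,(r,t)):=rF(x,t)$ on $\Omega:=[-1,1]\times D$, and its condition (iv) is our condition (iii). Taking $y(r,t):=-r\phi(t)$ shows that (iii) implies (ii), and hence (i).

Suppose that (iii) fails. Apply Proposition 1 to the epigraph form. Let $z$ be the $x$-component of the point obtained, and put $\Delta_x:=F(x,\cdot)-F(z,\cdot)$. By (2.7) and Proposition 1(ii), we have two properties:

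(α) for every $x$ there is $(r,t)\in\Omega$ with $r\Delta_x(t)\ge\beta(r,t)$;

(β) there are $x$ arbitrarily close to $z$ with $r\Delta_x(t)<0$ at all zeros $(r,t)$ of $\beta$ in $\Omega$.

Put $b_\pm(t):=\min\{\beta(r,t):0\le\pm r\le1\}$. These functions are continuous and nonnegative. By (β) they have no common zero, and $\beta(0,t)>0$ for all $t$. Choose $E>0$ with $2E\le\min_D(b_++b_-)$, and define

$$e:=E\,\frac{b_--b_+}{b_-+b_+},\qquad\phi:=F(z,\cdot)-e.$$

Then $|e|\le E$ and $E\mp e\le b_\pm$. Moreover, $e=\pm E$ exactly where $b_\pm=0$.

By (α), for each $x$ there are a point $t$ and a sign with $\pm\Delta_x(t)\ge b_\pm(t)$. Hence $\pm(F(x,t)-\phi(t))\ge E$, and the best error on $D$ equals $E$. On any finite set, a point $x$ from (β) sufficiently close to $z$ gives an error smaller than $E$. Thus (i) fails. □

## 5 Examples

The first example shows the passage from $n+1$ points to no finite number within one family.

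*Example 1* Let $D=[0,1]$ and

$$F(x,t)=x_1+x_2t+\kappa t^2\sin x_2.$$

The assumptions of Corollary 2 hold for every $\kappa\in\mathbb R$.

Suppose that $|\kappa|\le\frac12$, so that $\partial F/\partial t$ is nondecreasing in $x_2$. If $a_2\le b_2$, then $\Delta:=F(b,\cdot)-F(a,\cdot)$ is nondecreasing. Let $t_0$ be a zero of $\Delta$ if there is one. Otherwise let $t_0=0$ if $\Delta>0$, and $t_0=1$ if $\Delta<0$. Define a path from $a$ to $b$ by requiring $\gamma_2(s)$ and $F(\gamma(s),t_0)$ to be affine in $s$. The functions

$$F(\gamma(s),\cdot)-F(a,\cdot)\quad\text{and}\quad F(b,\cdot)-F(\gamma(s),\cdot)$$

are nondecreasing, with values $s\Delta(t_0)$ and $(1-s)\Delta(t_0)$ at $t_0$. They never have opposite signs, so condition (iii) holds.

Suppose that $|\kappa|>\frac12$. Choose $t_1\ne t_2$ with $|\kappa|(t_1+t_2)>1$. The function $\chi(x_2):=x_2+\kappa(t_1+t_2)\sin x_2$ is not injective. Hence there are $a,b$ with $a_2\ne b_2$ such that $F(a,\cdot)$ and $F(b,\cdot)$ agree at $t_1$ and $t_2$. A path as in (iii) would keep $\chi(\gamma_2(s))$ constant. This is impossible, because $\chi$ is not constant on any interval.

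Thus three points determine the best error for every continuous function when $|\kappa|\le\frac12$. When $|\kappa|>\frac12$, there is a continuous function for which no finite set does.

In each remaining example, exactly one of (H1)–(H5) fails. Condition (a) of Theorem 1 holds, but (Q) does not.

*Example 2* Let $n=1$ and $f(x)=x$, and let $\Omega$ consist of three points with constraint functions $x$, $-x$ and $-x^2$. Condition (a) holds with $m=3$, and (Q) fails for the points $\pm1$. Assumption (H3) is violated at $x=0$.

*Example 3* Let $n\ge2$, let $\Omega$ be the unit sphere of $\mathbb R^n$, and put $g(x,\omega)=\omega^Tx$ and $f(x)=-x_1^2$. Only (H4) fails. A path as in Definition 1 must lie in the segment $[a,b]$, so (Q) fails.

A feasible problem is solved by maximizing and minimizing $x_1$ over a compact convex set. By Helly's theorem, each of these two values is approximated arbitrarily well with $n$ constraints, and infeasibility is detected by $n+1$ constraints. Thus (a) holds with $m=2n$.

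*Example 4* Let $q$ be a quartic polynomial with two nondegenerate local minima of different heights, and let $x^*$ be its global minimizer. Consider the minimax problem with

$$G(x,\omega)=q(x)+\omega x,\qquad\Omega=[-\varepsilon,\varepsilon].$$

Its epigraph form satisfies (H1)–(H4) and (CQ). Property (Q) fails because $q=G(\cdot,0)$ has a disconnected sublevel set.

Let $J$ be a compact interval about $x^*$ on which $q$ is convex. For small $\varepsilon>0$ we have $q(x)-q(x^*)>\varepsilon|x-x^*|$ outside $J$. The maximum of $\omega x+y(\omega)$ over any nonempty closed subset of $\Omega$ is $\varepsilon$-Lipschitz in $x$. Hence every problem, and every nonempty discretization of it, has its minimizers in $J$. On $J$ the data are convex, so every $(P_y)$ is reducible to two points. Here (H5) fails: the nonconvexity lies in a region that is never optimal.
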